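# Recursive estimation of the whole ridge path by stochastic Newton algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Godichon-Baggioni, Portier and Lu proved that their stochastic Newton algorithm for ridge logistic regression is asymptotically normal, with squared error $O(\ln n/n)$, for one positive penalty fixed in advance. We extend this theorem to all penalties of a compact interval at once, and the interval may contain zero. With only a second moment, the estimated path satisfies a functional central limit theorem and an exact uniform law of the iterated logarithm. The penalty can therefore be chosen after the data have been read. For bounded predictors, $O(\ln n)$ recursions deliver the whole path with the same guarantees, in one pass and without knowing $n$. The estimate can be stored in $O(\ln^2 n)$ bits, and we show that this order is optimal.

**Keywords:** Ridge regression; regularization path; stochastic Newton algorithm; functional central limit theorem; recursive estimation

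## 1. Introduction

Ridge logistic regression [15] is rarely fitted for a single penalty $\lambda$. Usually one computes the solutions over a range of penalties and then selects one by looking at the data. Fast path algorithms exist when the sample is stored [8, 18]. With a data stream, an observation is gone by the time one would like to try another penalty.

For a given $\lambda>0$, Godichon-Baggioni, Portier and Lu [9] introduced a stochastic Newton recursion which costs $O(p^2)$ operations per observation, where $p$ is the number of predictors. Their Theorem 4 assumes a moment of order greater than four. It states that the estimate $\widehat\beta_n$ of the ridge solution $\beta_\lambda$ satisfies

$$\|\widehat\beta_n-\beta_\lambda\|^2=O\Big(\frac{\ln n}{n}\Big)\ \text{ a.s.},\qquad \sqrt n(\widehat\beta_n-\beta_\lambda)\xrightarrow{\mathcal L}\mathcal N(0,H_\lambda^{-1}\Sigma_\lambda H_\lambda^{-1}).\tag{1}$$

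They leave the choice of $\lambda$ aside, noting that cross-validation is unavailable for sequential data. Statement (1) covers neither a data-dependent penalty nor the value $1/n$ used in their experiments.

The related results on stochastic Newton methods that we know also concern a single criterion. General limit theorems appear in [4], and mean square bounds for a fixed ridge penalty in [10]. Unpenalized logistic regression is treated with truncated curvature weights in [3, 6], with modified weights and bounded predictors in [2], and after a batch warm start in [17]. Polynomial expansions of parametrized solutions are combined with stochastic approximation in [5, 7]. Dong, Grigas and Gupta [7] obtain uniform error bounds for solution paths in this way. They use exact gradients at random values of $\lambda$, so the sampling error of the data is outside their analysis.

We prove that (1) holds uniformly in the penalty, with $\ln\ln n$ in place of $\ln n$ and the exact constant. We then construct a one-pass estimator of the whole path with the same limit theorems, and determine how many bits such an estimate needs.

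The obstacle to uniformity is that the usual supermartingale argument leaves one exceptional event and one random convergence time for each $\lambda$. Moreover, the eigenvalue bound of [9] degenerates as $\lambda\to0$. We argue instead on a fixed sample path, using laws of large numbers that involve the data alone. Our Lyapunov function is the quadratic form familiar from the online Newton step and Kalman recursions [6, 11, 17]. The consistency step follows the ODE method [14].

Section 2 states the uniform limit theorems, and Section 3 deals with computing the path. All proofs are collected in Section 4.

## 2. Ridge logistic regression with an unspecified penalty

### 2.1. Framework

Let $(X_n,Y_n)_{n\ge1}$ be independent copies of $(X,Y)\in\mathbb R^p\times\{0,1\}$. Put $d=p+1$, $\phi=(1,X^T)^T$, $s=2Y-1$ and $\sigma(t)=1/(1+e^{-t})$. Let $e_1,\dots,e_d$ be the canonical basis and $A=I_d-e_1e_1^T$. The criterion is

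$$G_\lambda(\theta)=\mathbb E[\ell(\theta)]+\frac\lambda2\|A\theta\|^2,\qquad \ell(\theta)=\ln(1+e^{\theta^T\phi})-Y\theta^T\phi .$$

The factor $1/2$ agrees with the gradient and the recursion of [9]. We write $\phi_n,s_n,\ell_n$ for the $n$-th observation, and

$$g_{n,\lambda}(\theta)=(\sigma(\theta^T\phi_n)-Y_n)\phi_n+\lambda A\theta .$$

Fix $\Lambda=[\lambda_-,\lambda_+]$ with $0\le\lambda_-<\lambda_+<\infty$. Let $\mathcal C$ be the space of continuous maps $\Lambda\to\mathbb R^d$, with supremum norm $\|\cdot\|_\Lambda$. We make two assumptions.

- **(A1)** $\mathbb E\|X\|^2<\infty$.
- **(A2)** $\mathbb P(s\,v^T\phi<0)>0$ for every $v\ne0$ such that $\lambda_-Av=0$.

If $\lambda_->0$, (A2) only says that $Y$ is not constant. If $\lambda_-=0$, it is the overlap condition of [1], without which $G_0$ has no unique minimizer. It holds in the logistic model whenever $X$ has an invertible covariance matrix. We do not assume that the logistic model is correct.

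Under these assumptions $G_\lambda$ has a unique minimizer $\beta_\lambda$, and $H_\lambda=\nabla^2G_\lambda(\beta_\lambda)$ is positive definite (Section 4.1). The *ridge path* is the map $\beta:\lambda\mapsto\beta_\lambda$. In particular, $\beta_0$ denotes the unpenalized solution. Set

$$\xi_k(\lambda)=-H_\lambda^{-1}g_{k,\lambda}(\beta_\lambda),\qquad \overline\xi_n=\frac1n\sum_{k=1}^n\xi_k,\qquad \Gamma(\lambda,\mu)=\mathbb E[\xi_1(\lambda)\xi_1(\mu)^T].$$

Thus $\Gamma(\lambda,\lambda)$ is the covariance matrix in (1).

### 2.2. The stochastic Newton algorithm

Fix $\alpha>0$, $c_\gamma\ge0$, $\gamma\in(0,1/2)$ and an initial vector $\theta^{\rm in}$, possibly random. Let $Z_n=c_\gamma n^{-\gamma}e_1$ if $d$ divides $n$, and $Z_n=e_{(n\bmod d)+1}$ otherwise.

The recursion with penalty $\lambda$ *started at time* $m\ge0$ is initialized with $\theta_m=\theta^{\rm in}$ and the diagonal matrix $Q_m=\alpha I_d+\lambda d\sum_{k\le m}Z_kZ_k^T$. For $n>m$,

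$$\begin{aligned}Q_n&=Q_{n-1}+\lambda d\,Z_nZ_n^T+\sigma'(\theta_{n-1}^T\phi_n)\phi_n\phi_n^T,\\ \theta_n&=\theta_{n-1}-Q_n^{-1}g_{n,\lambda}(\theta_{n-1}).\end{aligned}\tag{2}$$

Two applications of the Sherman–Morrison formula update $Q_n^{-1}$. For $m=0$ this is algorithm (13) of [9], where $c_\gamma>0$ and $\gamma<1/4$ are required. We denote its output by $\widehat\beta_n(\lambda)$, so that $\widehat\beta_n\in\mathcal C$. Later starting times are needed in Section 3.

### 2.3. Convergence results

**Theorem 1.** *Assume (A1) and (A2).*

*(i) The remainder $\|\widehat\beta_n-\beta-\overline\xi_n\|_\Lambda$ is $o_{\mathbb P}(n^{-1/2})$, and is almost surely $o(\sqrt{\ln\ln n/n})$.*

*(ii) The process $\sqrt n(\widehat\beta_n-\beta)$ converges in law in $\mathcal C$ to a centered Gaussian process with covariance $\Gamma$.*

*(iii) Almost surely,*
$$\limsup_{n\to\infty}\frac{n}{2\ln\ln n}\,\sup_{\lambda\in\Lambda}\|\widehat\beta_n(\lambda)-\beta_\lambda\|^2=\max_{\lambda\in\Lambda}\|\Gamma(\lambda,\lambda)\|_{op}.$$

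*(iv) Let $\widetilde\beta_n(\lambda)$ minimize the batch criterion $n^{-1}\sum_{k\le n}\ell_k(\theta)+\frac\lambda2\|A\theta\|^2$. If $c_\gamma=0$ and $\mathbb E\|X\|^3<\infty$, then*
$$\|\widehat\beta_n-\widetilde\beta_n\|_\Lambda=O\Big(\frac{\ln n\,\ln\ln n}{n}\Big)\quad a.s.$$

Evaluating (ii) and (iii) at one positive penalty gives (1), for the same algorithm and under weaker assumptions. Uniformity also allows the penalty to be selected afterwards.

**Corollary 1.** *Assume (A1) and (A2). Let $\lambda_n$ be random elements of $\Lambda$, depending on the data in any way. Then $\|\widehat\beta_n(\lambda_n)-\beta_{\lambda_n}\|^2=O(\ln\ln n/n)$ a.s. If $\lambda_n$ converges in probability to a constant $\lambda$, then*
$$\sqrt n\,(\widehat\beta_n(\lambda_n)-\beta_{\lambda_n})\xrightarrow{\mathcal L}\mathcal N(0,\Gamma(\lambda,\lambda)).$$
*If $\lambda_-=0$ and $\sqrt n\lambda_n\to t\in[0,\infty)$ in probability, then*
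$$\sqrt n\,(\widehat\beta_n(\lambda_n)-\beta_0)\xrightarrow{\mathcal L}\mathcal N(-tH_0^{-1}A\beta_0,\Gamma(0,0)).$$

The last statement covers $\lambda_n=1/n$. It is a recursive counterpart of the limit of Knight and Fu [12] for batch linear ridge regression.

## 3. Recursive computation of the path

### 3.1. The algorithm

Theorem 1 involves a continuum of recursions. We run finitely many and combine them by the classical de la Vallée Poussin means. For $K\ge1$ put

$$\lambda(t)=\frac{\lambda_++\lambda_-}2+\frac{\lambda_+-\lambda_-}2\cos t,\qquad t_j=\frac{\pi j}{2K},\qquad \mathcal G_K=\{\lambda(t_j):0\le j\le2K\}.$$

Let $\Phi_K(t)=\sum_{|j|<K}(1-|j|/K)e^{ijt}$ be the Fejér kernel. For $f$ defined on $\mathcal G_K$, set

$$(T_Kf)(\lambda(t))=\frac1{4K}\sum_{j=0}^{4K-1}f(\lambda(t_j))\,(2\Phi_{2K}-\Phi_K)(t-t_j).$$

The right side is an even trigonometric polynomial, so $T_Kf$ is a polynomial in $\lambda$.

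Let $(K_n)$ be a nondecreasing sequence of powers of two, so that the grids are nested. The algorithm has two rules.

1. At each time $m\ge0$, start (2) at every point of $\mathcal G_{K_{(m+1)^3}}$ where it is not yet running.
2. When the path is requested at time $n$, apply $T_{K_n}$ to the current iterates on $\mathcal G_{K_n}$. Call the result $B_n$.

The $n$-th observation is processed by $2K_{n^3}+1$ recursions and then discarded. If the final sample size $n$ is known, it suffices to start the $2K_n+1$ recursions of $\mathcal G_{K_n}$ at time $0$. The next theorem covers both versions.

### 3.2. Convergence results

Let $\tau(R)=\mathbb E[\|\phi\|\mathbf 1_{\|\phi\|>R}]$.

**Theorem 2.** *Assume (A1) and (A2), and let $R_n\ge1$ satisfy $\tau(R_n)=o(n^{-1/2})$. There is a constant $C_0$, depending only on $\Lambda$ and the law of $(X,Y)$, with the following property. If $K_n\ge C_0R_n\ln n$ for large $n$, then Theorem 1(i)–(iii) and Corollary 1 hold with $B_n$ in place of $\widehat\beta_n$.*

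This gives the following grid sizes.

| Assumption on $\lVert X\rVert$ | Sufficient order of $K_n$ |
|---|---|
| bounded | $\ln n$ |
| sub-Gaussian | $(\ln n)^{3/2}$ |
| sub-exponential | $(\ln n)^2$ |
| moment of order $q\ge2$ | $n^{1/(2q-2)}\ln n$ |

In the first three cases $K_{n^3}$ has the same order as $K_n$. For bounded predictors, the whole path thus costs $O(p^2\ln n)$ operations per observation. Under the moment assumption of [9], $o(n^{1/6})$ recursions suffice when $n$ is known, and $o(\sqrt n)$ otherwise. Letting $K_n/(R_n\ln n)$ tend slowly to infinity avoids the need to know $C_0$.

### 3.3. Optimality of the size of the estimate

For bounded $X$, round the $O(\ln n)$ values defining $B_n$ to multiples of $1/n$. This changes $B_n$ by $O(1/n)$, so a description of $O(\ln^2n)$ bits keeps the conclusions of Theorem 2. No smaller order is possible, even offline and at a much lower accuracy.

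A *$b$-bit estimator* is a random function $\mathcal D(W,\zeta)\in\mathcal C$. Here $\mathcal D$ is a measurable decoder, $\zeta$ is a random seed whose law does not depend on that of the data, and $W\in\{0,1\}^b$ is any function of the data and $\zeta$.

**Theorem 3.** *Let $p=1$ and $\Lambda=[0,\lambda_+]$. There is $c_*>0$, depending only on $\lambda_+$, such that the following holds. For every sequence $(B_n')$ of $\lfloor c_*\ln^2n\rfloor$-bit estimators, there is a law of $X$ with a density on $[-1,1]$ such that, in the model $\mathbb P(Y=1|X)=\sigma(X)$, almost surely*
$$\|B_n'-\beta\|_\Lambda>n^{-1/4}\quad\text{for all large }n.$$

The order $\ln^2(1/\varepsilon)$ is that of the metric entropy of analytic functions [13]. The proof shows that ridge paths are rich enough to attain it.

## Conclusion

The limit theory of [9] holds simultaneously in the penalty, so one pass over the data need not commit to a value of $\lambda$. For bounded predictors, the price is a logarithmic factor. Our results are asymptotic, with $p$ and $\Lambda$ fixed. We do not claim that the grid sizes for unbounded predictors are optimal, and we have not studied rounding errors inside the recursions.

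## 4. Proofs

### 4.1. Preliminaries

**The population problem.** Write $x_-=\max(-x,0)$ and
$$h_k(v)=(s_kv^T\phi_k)_-+\lambda_-\|Av\|.$$
This function is positively homogeneous and $(\|\phi_k\|+\lambda_-)$-Lipschitz. By (A2) and compactness of the sphere, $\mathbb Eh_1(v)\ge c\|v\|$. Hence
$$G_\lambda(\theta)\ge\mathbb Eh_1(\theta)-\lambda_-/2\ge c\|\theta\|-\lambda_-/2 .$$
The Hessian $\mathbb E[\sigma'(\theta^T\phi)\phi\phi^T]+\lambda A$ is bounded and continuous by (A1). It is positive definite by (A2), since a vector $v$ in its kernel satisfies $v^T\phi=0$ a.s. and $\lambda_-Av=0$.

So $\beta_\lambda$ exists and is unique, and $G_\lambda$ is strongly convex on each ball, uniformly in $\lambda\in\Lambda$. By the implicit function theorem, $\beta$ is $C^1$ with derivative $-H_\lambda^{-1}A\beta_\lambda$.

**An event of probability one.** We use the uniform law of large numbers: averages of i.i.d. continuous random functions on a compact set, with integrable supremum, converge uniformly almost surely. Applied to $h_k$ on the sphere, it provides $L$ and $R_*$ such that
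$$\max_{k\le L}\|\phi_k\|\le R_*\quad\text{and}\quad\sum_{k\le L}h_k(v)\ge\|v\|\ \text{ for all }v$$
hold together with probability $q_*>0$. Call a block $\{jL+1,\dots,(j+1)L\}$ *good* if its observations have these two properties. Almost surely:

- $n^{-1}\sum_{k\le n}\|\phi_k\|^2\mathbf 1_{\|\phi_k\|>R}$ converges to its mean for every integer $R\ge0$;
- the averages of $\nabla\ell_k$ and $\nabla^2\ell_k$ converge to their means uniformly on compact sets;
- good blocks have limiting frequency $q_*$.

In Lemmas 1–3 we fix such a sample path. The positive constants $c,C,T_0$ may depend on it, but **never on $\lambda$, $m$ or $n$**. We abbreviate $g_{k,\lambda}$ to $g_k$ and put $\delta_k=\theta_k-\theta_{k-1}$. Note that $\|\phi_k\|\ge1$.

**Two elementary facts.** If $x_k\ge0$ and $\sum_{k\le j}x_k\le\eta j$ for all $j$, summation by parts gives
$$\sum_{k\le n}x_kk^{r-1}\le\frac{\eta n^r}r\quad(0<r\le1),\qquad\sum_{k\le n}\frac{x_k}k\le\eta\ln(en).\tag{3}$$

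Next, counting residues modulo $d$ gives
$$Q_n=\alpha I_d+\lambda(nA+D_n+b_ne_1e_1^T)+\sum_{m<k\le n}\nabla^2\ell_k(\theta_{k-1}).\tag{4}$$
Here $D_n=AD_nA$ is diagonal with $\|D_n\|_{op}\le d$, and $b_n=dc_\gamma^2\sum_{k\le n,\ d|k}k^{-2\gamma}$. In particular, for $n\ge\max(m,1)$,
$$\alpha I_d+\lambda(n-d)A\preceq Q_n\preceq CnI_d.\tag{5}$$
We write $\Delta b_k=b_k-b_{k-1}$ and $\Delta D_k=D_k-D_{k-1}$.

### 4.2. Uniform stability and consistency

**Lemma 1.** *There is an integer $T_0$ such that $Q_n\succeq cnI_d$ and $\|\theta_n\|\le C$ for all $\lambda\in\Lambda$, $m\ge0$ and $n\ge T_0(m+1)$.*

*Proof.* **Step 1: a Lyapunov inequality.** Let $m'=\max(m,6d^2)$. The vector $\theta_{m'}$ is bounded uniformly in $m$ and $\lambda$. Indeed it equals $\theta^{\rm in}$ except for finitely many $m$, for which it is continuous in $\lambda$. Put
$$V_n=\theta_n^T(Q_n-\lambda D_n)\theta_n .$$
By (4), $V_n\ge\lambda b_n(e_1^T\theta_n)^2\ge0$ and $V_{m'}\le Cm'$.

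For $n>m'$ set $a_n=\theta_{n-1}^T\phi_n$, $y_n=\lambda\|A\theta_{n-1}\|^2$ and $w_n=\delta_n^TQ_n\delta_n$. Since $Q_n\delta_n=-g_n(\theta_{n-1})$, (5) gives
$$w_n\le\frac{2\|\phi_n\|^2}\alpha+\frac{2y_n}{n-d},\qquad\lambda\|A\delta_n\|^2\le\frac{w_n}{n-d},\qquad\alpha\|\delta_n\|^2\le w_n.\tag{6}$$
Expanding $V_n$ yields
$$\begin{aligned}V_n-V_{n-1}={}&\sigma'(a_n)a_n^2-2a_n(\sigma(a_n)-Y_n)-y_n+w_n\\&+\lambda\Delta b_n(e_1^T\theta_{n-1})^2-\lambda(2\theta_{n-1}^TD_n\delta_n+\delta_n^TD_n\delta_n).\end{aligned}$$

As $n-d\ge5d^2\ge20$, the last term is at most
$$y_n/4+(4d^2+d)\lambda\|A\delta_n\|^2\le y_n/4+w_n,$$
and $2w_n\le4\|\phi_n\|^2/\alpha+y_n/4$. Also $\sigma'(a)a^2\le1$. With $z=s_na_n$, we have $a_n(\sigma(a_n)-Y_n)=-z\sigma(-z)\ge z_--1$. Therefore
$$V_n+2(s_na_n)_-+\frac{y_n}2\le(1+\epsilon_n)V_{n-1}+C\|\phi_n\|^2,\tag{7}$$
where $\epsilon_n=\Delta b_n/b_{n-1}$ if $c_\gamma>0$, and $\epsilon_n=0$ otherwise.

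When $c_\gamma>0$, $b_n$ is of exact order $n^{1-2\gamma}$. So in both cases $\epsilon_n\le C/n$ and $\prod_{k<j\le n}(1+\epsilon_j)\le C(n/k)^{1-2\gamma}$ for $k\ge m'$. Iterating (7) and using (3),
$$V_n\le Cn^{1-2\gamma}\Big((m')^{2\gamma}+\sum_{k\le n}\|\phi_k\|^2k^{2\gamma-1}\Big)\le Cn.\tag{8}$$
Thus $\epsilon_nV_{n-1}\le C$, and summing (7) gives $\sum_{m'<k\le n}((s_ka_k)_-+y_k)\le Cn$. With (6) and $x\le1+x^2$, we obtain
$$\sum_{m'<k\le n}\big(h_k(\theta_{k-1})+\|\delta_k\|\big)\le Cn.\tag{9}$$

**Step 2: accumulation of curvature.** If $T_0$ is large and $n\ge T_0(m+1)$, the interval $(m',n]$ contains at least $q_*n/(2L)$ good blocks. By (9), there is a constant $C_1$ such that at least half of these blocks $\mathcal B$ satisfy
$$\sum_{k\in\mathcal B}\big(h_k(\theta_{k-1})+\|\delta_k\|\big)\le C_1 .$$
The selected blocks may depend on $\lambda$ and $m$, but $C_1$ does not. For $i$ in a selected block,
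$$\|\theta_{i-1}\|\le\sum_{k\in\mathcal B}h_k(\theta_{i-1})\le C_1+L(R_*+\lambda_-)C_1 ,$$
so $\sigma'(a_i)\ge c$. On any good block, the Cauchy–Schwarz inequality gives
$$\|v\|^2\le2L\sum_{k\in\mathcal B}\big((v^T\phi_k)^2+\lambda_-^2\|Av\|^2\big).$$
Summing over the selected blocks and using (4), we find $n\|v\|^2\le Cv^TQ_nv$.

Finally, (8) gives $(cn-\lambda_+d)\|\theta_n\|^2\le V_n\le Cn$. This bounds $\theta_n$ after enlarging $T_0$. ∎

It follows that
$$\|\delta_k\|\le C\|\phi_k\|/k\qquad\text{for }k>T_0(m+1).\tag{10}$$

**Lemma 2.** *For each $\varepsilon>0$ there is an integer $T$ such that $\|\theta_n-\beta_\lambda\|\le\varepsilon$ for all $\lambda\in\Lambda$, $m\ge0$ and $n\ge T(m+1)$.*

*Proof.* Fix $r\in(0,1)$. The constants below do not depend on $r$. Let $n'=\lfloor(1+r)n\rfloor$, where $n\ge T_0(m+1)$ and $n\ge n_r$. The integer $n_r\ge1/r$ is chosen large, independently of $\lambda$ and $m$.

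We have $\sum_{n<k\le n'}\|\phi_k\|^2\le Crn$. By (2), (10) and Lemma 1, for $n\le k\le n'$,
$$\|\theta_k-\theta_n\|\le Cr,\qquad\|Q_k-Q_n\|_{op}\le Crn,\qquad\|Q_k^{-1}-Q_n^{-1}\|_{op}\le Cr/n .$$
Since $g_k$ is $C\|\phi_k\|^2$-Lipschitz,
$$\theta_{n'}-\theta_n=-Q_n^{-1}\sum_{n<k\le n'}g_k(\theta_n)+O(r^2)=-rnQ_n^{-1}\nabla G_\lambda(\theta_n)+O(r^2).$$
The second equality uses the uniform law of large numbers, whose error is at most $r^2n$ when $n_r$ is large.

Put $F_n=G_\lambda(\theta_n)-G_\lambda(\beta_\lambda)$. Strong convexity on a ball containing $\theta_n$ and $\beta_\lambda$ gives
$$c\|\theta_n-\beta_\lambda\|^2\le F_n\le C\|\nabla G_\lambda(\theta_n)\|^2.$$
By Taylor's formula and (5),
$$F_{n'}\le F_n-cr\|\nabla G_\lambda(\theta_n)\|^2+Cr^2\le(1-c'r)F_n+Cr^2,$$
with $0<c'\le1$.

Iterate $n\mapsto n'$ from $N=\max(T_0,n_r)(m+1)$, and choose $J$ with $(1-c'r)^J\le r$. From the $J$-th iteration on, $F\le Cr$. Between two consecutive iterations, $F$ varies by at most $Cr$. Hence $F_n\le Cr$ for all $n\ge2^JN$. Taking $r$ small proves the lemma. ∎

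### 4.3. Uniform linearization

Define
$$S_n(\lambda)=\sum_{k\le n}g_{k,\lambda}(\beta_\lambda),\qquad M_n=\sqrt n+\max_{1\le k\le n}(n/k)^{1/6}\|S_k\|_\Lambda .$$
The sequence $n^{-1/6}M_n$ is nondecreasing, and $n\overline\xi_n(\lambda)=-H_\lambda^{-1}S_n(\lambda)$.

**Lemma 3.** *Uniformly in $\lambda\in\Lambda$ and in the starting time $m\le n^{1/3}$,*
$$n\|\theta_n-\beta_\lambda-\overline\xi_n(\lambda)\|=o(M_n).$$

*Proof.* **Step 1: an identity.** Let $\theta^*$ lie in a fixed bounded set, and put $u_k=\theta_k-\theta^*$. By (2) and (4),
$$Q_ku_k=Q_{k-1}u_{k-1}-g_k(\theta^*)+r_k+\lambda(\Delta b_ke_1e_1^T+\Delta D_k)u_{k-1},$$
where $r_k=\nabla\ell_k(\theta^*)-\nabla\ell_k(\theta_{k-1})+\nabla^2\ell_k(\theta_{k-1})u_{k-1}$. Since $0\le\sigma'\le1$ and $|\sigma''|\le1$,
$$\|r_k\|\le\|\phi_k\|^2\min(1,\|\phi_k\|\|u_{k-1}\|)\,\|u_{k-1}\|.\tag{11}$$
For $j\ge N\ge T_0(m+1)$, summation by parts, (10) and (3) give
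$$\sum_{N<k\le j}\Delta D_ku_{k-1}=D_ju_j-D_Nu_N-\sum_{N<k\le j}D_k\delta_k=O(\ln(ej)).$$
Consequently,
$$Q_ju_j=Q_Nu_N+\sum_{N<k\le j}\big(-g_k(\theta^*)+r_k+\lambda\Delta b_ke_1e_1^Tu_{k-1}\big)+O(\ln(ej)).\tag{12}$$

**Step 2: a first bound.** Take $\theta^*=\beta_\lambda$ and fix a small $\eta>0$. The constants below do not depend on $\eta$. Put
$$x_k=\|\phi_k\|^2\min(1,\varepsilon\|\phi_k\|)+\lambda_+\Delta b_k .$$
For every integer $R$, the upper limit of the averages of $x_k$ is at most $\varepsilon R^3+\mathbb E[\|\phi\|^2\mathbf 1_{\|\phi\|>R}]$. We can thus choose $\varepsilon$, and then $T\ge T_0$, so that Lemma 2 applies and $\sum_{k\le j}x_k\le\eta j$ for $j\ge T$.

Let $N=T(m+1)\le2Tn^{1/3}$, with $n$ large enough that $N\le n$. Let $U=\max_{N\le j\le n}j^{5/6}\|u_j\|$. Then $\|u_{k-1}\|\le2Uk^{-5/6}$ for $N<k\le n$, and $\|Q_Nu_N\|+\|S_N(\lambda)\|\le CN$. Use (11) and (12), and apply (3) to $x_k\mathbf 1_{k>N}$. For $N\le j\le n$ this gives
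$$\|Q_ju_j+S_j(\lambda)\|\le CN+C\ln(ej)+12\eta Uj^{1/6}.\tag{13}$$
By Lemma 1, $cj\|u_j\|\le CN+CM_j+12\eta Uj^{1/6}$. Divide by $j^{1/6}$ and maximize over $j$. For $\eta\le c/24$ we get
$$n^{1/6}U\le C(N^{5/6}n^{1/6}+M_n).$$
Since $N^{5/6}n^{1/6}\le2Tn^{4/9}=o(\sqrt n)$, for large $n$ we have
$$n\|u_n\|\le n^{1/6}U\le CM_n.\tag{14}$$

**Step 3: conclusion.** By (13) and (14), $\|Q_nu_n+S_n(\lambda)\|\le C\eta M_n$ for large $n$. Moreover, (4) gives
$$\|Q_n-nH_\lambda\|_{op}\le CN+\sum_{k\le n}x_k+\Big\|\sum_{k\le n}\big(\nabla^2\ell_k(\beta_\lambda)-\mathbb E\nabla^2\ell(\beta_\lambda)\big)\Big\|_{op}\le2\eta n$$
for large $n$. With (14), this yields $\|nH_\lambda u_n+S_n(\lambda)\|\le C\eta M_n$. All thresholds on $n$ are independent of $\lambda$ and $m$, and $\eta$ is arbitrary. ∎

### 4.4. Proof of Theorem 1 and Corollary 1

We use two classical results.

**(E1)** A pointwise measurable VC-subgraph class with a square integrable envelope is Donsker. The supremum of its centered sums over $n$ observations has expectation $O(\sqrt n)$ [21, Theorems 2.5.2, 2.6.7 and 2.14.1].

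**(E2)** Let $\xi_k$ be centered i.i.d. elements of a separable Banach space which satisfy the central limit theorem and $\mathbb E\|\xi_1\|^2<\infty$. Then $(2n\ln\ln n)^{-1/2}\sum_{k\le n}\xi_k$ is almost surely relatively compact, with cluster set $\{\mathbb E[\chi\xi_1]:\mathbb E\chi^2\le1\}$. This is Pisier's theorem; see [16, Chapters 8 and 10].

**The linear term.** For each $i\le d$, consider the functions
$$(X,Y)\mapsto(\sigma(\theta^T\phi)-Y)\,e_i^T\phi,\qquad\theta\in\mathbb R^d.$$
They arise from a finite-dimensional vector space by a monotone transformation, followed by addition of and multiplication by fixed functions. So they form a VC-subgraph class [21, Lemmas 2.6.15 and 2.6.18]. They are continuous in $\theta$ and have envelope $\|\phi\|$.

Now $S_n(\lambda)=\sum_{k\le n}(\nabla\ell_k(\beta_\lambda)-\mathbb E\nabla\ell(\beta_\lambda))$ is continuous in $\lambda$. By (E1), $\sqrt n\,\overline\xi_n$ converges in $\mathcal C$ to the Gaussian process in (ii), and $\mathbb E\|S_n\|_\Lambda\le C\sqrt n$.

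The same maximal inequality holds in $L^2$ [21, Theorem 2.14.1]. Doob's inequality therefore gives $\mathbb E\max_{k\le n}\|S_k\|_\Lambda\le C\sqrt n$. Splitting the maximum in $M_n$ into dyadic ranges,
$$\mathbb EM_n\le\sqrt n+C\sum_{i\ge0}2^{(i+1)/6}\sqrt{n2^{-i}}\le C\sqrt n .$$

Since $\|\xi_1\|_\Lambda\le C\|\phi_1\|$, (E2) also applies. It gives $M_n=O(\sqrt{n\ln\ln n})$ a.s. The largest squared norm in the cluster set is
$$\sup_{\lambda\in\Lambda}\ \sup_{\|v\|=1}\mathbb E(v^T\xi_1(\lambda))^2=\max_{\lambda\in\Lambda}\|\Gamma(\lambda,\lambda)\|_{op}.$$

**Statements (i)–(iii).** Lemma 3 with $m=0$ and the two bounds on $M_n$ give (i). The limit theorems for $\overline\xi_n$ then give (ii) and (iii).

**Statement (iv).** Almost surely, for large $n$ and all $\lambda$, the batch criterion has Hessian at least $cI_d$ on the unit ball around $\beta_\lambda$. Its gradient at $\beta_\lambda$ is $S_n(\lambda)/n$. By convexity, its minimizer exists and is unique, and $\|\widetilde\beta_n-\beta\|_\Lambda\le C\|S_n\|_\Lambda/n$.

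Identity (12) is pathwise, so we may take $m=0$, $N=T_0$, $j=n$ and $\theta^*=\widetilde\beta_n(\lambda)$. Then $\sum_{k\le n}g_k(\theta^*)=0$ and $\Delta b_k=0$. By (iii), $\|u_{k-1}\|^2\le C\ln\ln n/k$ for $N<k\le n$. Hence (11), (3) and the strong law for $\|\phi_k\|^3$ give
$$cn\|u_n\|\le C\ln n+C\ln\ln n\sum_{k\le n}\frac{\|\phi_k\|^3}k=O(\ln n\,\ln\ln n).$$

**The corollary.** Its first statement follows from (iii). The second follows from (ii) and the continuity of $(f,\lambda)\mapsto f(\lambda)$ on $\mathcal C\times\Lambda$. For the third, add the expansion $\beta_{\lambda_n}-\beta_0=-\lambda_nH_0^{-1}A\beta_0+o_{\mathbb P}(n^{-1/2})$. ∎

### 4.5. Proof of Theorem 2

Let $E_K(f)$ be the distance in $\mathcal C$ from $f$ to the polynomials of degree at most $K$. Averaging over the $4K$ points $t_j$ integrates exactly every trigonometric polynomial of degree less than $4K$. The Fejér kernels are nonnegative with mean one, and $2\Phi_{2K}-\Phi_K$ has Fourier coefficients equal to one for $|j|\le K$. So $T_K$ reproduces polynomials of degree at most $K$, and
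$$\|T_Kf\|_\Lambda\le3\max_{\mathcal G_K}\|f\|,\qquad\|T_Kf-f\|_\Lambda\le4E_K(f).\tag{15}$$

**Lemma 4.** *There are deterministic constants $c,C>0$ and $R_0\ge1$ such that*
$$E_K(\beta)\le C\big(\tau(R)+Re^{-cK/R}\big)\qquad\text{for all }R\ge R_0,\ K\ge1.$$

*Proof.* Put
$$\Psi(z,\mu)=\mathbb E[(\sigma(z^T\phi)-Y)\phi\,\mathbf 1_{\|\phi\|\le R}]+\mu Az .$$
For $\lambda\in\Lambda$, $\Psi(\cdot,\lambda)$ is the gradient of a convex function on $\mathbb R^d$. Its Jacobian differs from $\nabla^2G_\lambda$ by at most $\mathbb E[\|\phi\|^2\mathbf 1_{\|\phi\|>R}]$, and $\|\Psi(\beta_\lambda,\lambda)\|\le\tau(R)$. For $R\ge R_0$ it therefore has a unique real zero $\beta^R_\lambda$, and $\|\beta^R-\beta\|_\Lambda\le C\tau(R)$. The Jacobian $J_\lambda$ at this zero satisfies $J_\lambda\succeq cI_d$.

The function $\sigma$ is holomorphic on $|\mathrm{Im}\,t|<\pi$, and $\sigma''$ is bounded on $|\mathrm{Im}\,t|\le1$. Also $\mathbb E[\|\phi\|^3\mathbf 1_{\|\phi\|\le R}]\le CR$. For complex $z,\mu$ with $\|z-\beta_\lambda^R\|\le1/R$, it follows that
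$$\|\partial_z\Psi(z,\mu)-J_\lambda\|_{op}\le CR\|z-\beta^R_\lambda\|+|\mu-\lambda|.$$

Choose $c_1$ small and then $c_2$ small, both independent of $R$ and $\lambda$. For $|\mu-\lambda|<c_2/R$, the map $z\mapsto z-J_\lambda^{-1}\Psi(z,\mu)$ is a $\frac12$-contraction on the closed complex ball of radius $c_1/R$ around $\beta_\lambda^R$. It moves the center by at most $C|\mu-\lambda|\le c_1/(2R)$, so it maps the ball into itself.

Its fixed point is a uniform limit of holomorphic iterates, hence holomorphic in $\mu$. It is real for real $\mu$, so it equals $\beta^R_\mu$ when $\mu\in\Lambda$. By the identity theorem these local extensions agree on overlaps. Thus $\beta^R$ extends holomorphically to the $c_2/R$-neighborhood of $\Lambda$, with a bound independent of $R$.

This neighborhood contains the Bernstein ellipse of $\Lambda$ with parameter $\varrho=1+c/R$. Bernstein's theorem [20, Theorem 8.2] gives $E_K(f)\le2M\varrho^{-K}/(\varrho-1)$ for a scalar function $f$ holomorphic and bounded by $M$ inside this ellipse. Applying it to each coordinate of $\beta^R$ proves the lemma. ∎

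By (A1), $\tau(\sqrt n)=o(n^{-1/2})$. Apply Lemma 4 with $R=\max(R_0,\min(R_n,\sqrt n))$. If $C_0$ is large enough, we obtain $E_{K_n}(\beta)=o(n^{-1/2})$.

Let $\vartheta_n$ be the function on $\mathcal G_{K_n}$ formed by the current iterates. Then
$$B_n-\beta-\overline\xi_n=T_{K_n}(\vartheta_n-\beta-\overline\xi_n)+(T_{K_n}\beta-\beta)+(T_{K_n}\overline\xi_n-\overline\xi_n).$$

Every recursion on $\mathcal G_{K_n}$ was started at a time $m\le n^{1/3}$, because $(\lfloor n^{1/3}\rfloor+1)^3>n$. By Lemma 3 and (15), the first term is almost surely $o(M_n/n)$. The second is $o(n^{-1/2})$.

For the third, (15) and the Weierstrass theorem show that $T_K$ tends to the identity uniformly on compact subsets of $\mathcal C$. Since $\sqrt n\,\overline\xi_n$ is tight, this term is $o_{\mathbb P}(n^{-1/2})$. By the relative compactness in (E2), it is also almost surely $o(\sqrt{\ln\ln n/n})$.

This proves (i) for $B_n$. Statements (ii), (iii) and the corollary follow as before. ∎

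### 4.6. Proof of Theorem 3

Here all constants depend only on $\lambda_+$.

**A family of models.** Let $P_j$ be the Legendre polynomials, so that $|P_j|\le1$ on $[-1,1]$. Draw independent variables $u_k$, uniform on $[0,4^{-k}]$, independently of the seeds. Given $u=(u_k)_{k\ge1}$, let $X$ have the density
$$\frac12\Big(1+\sum_{k\ge1}u_kP_{2k}(x)\Big),\qquad|x|\le1.$$
This density is even and lies between $1/3$ and $2/3$. By symmetry the ridge solution has zero intercept. Its slope $f_u(\lambda)$ is the solution $z$ of
$$\lambda z=\psi_u(z),\qquad\psi_u(z)=\mathbb E_u[X(\sigma(X)-\sigma(zX))].$$

On the real line, $\psi_u$ is decreasing and $\frac14$-Lipschitz, with $\psi_u(1)=0$. Hence $f_u(0)=1$ and $f_u(\lambda_+)\le1/(1+4\lambda_+)$. The range of $f_u$ thus contains the fixed interval $\mathcal J=[1/(1+4\lambda_+),1]$.

**Close paths have close moments.** Suppose that $\sup_\Lambda|f_u-f_v|\le2\varepsilon$, with $\varepsilon\le1$. For $z=f_u(\lambda)\in\mathcal J$,
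$$|\psi_u(z)-\psi_v(z)|\le\lambda|z-f_v(\lambda)|+|\psi_v(f_v(\lambda))-\psi_v(z)|\le C\varepsilon .$$
The function $\psi_u-\psi_v$ is holomorphic for $|z|<\pi$, and is bounded by an absolute constant for $|z|\le3$.

We apply the two-constants theorem [19, Section 4.3] in $\{|z|<3\}\setminus\mathcal J$. It states that a holomorphic function bounded by $M$, and by $M'\le M$ on $\mathcal J$, is bounded at $z$ by $M(M'/M)^{\omega(z)}$, where $\omega$ is the harmonic measure of $\mathcal J$. Extended by $1$ on $\mathcal J$, the function $\omega$ is continuous and positive on $|z|\le1$, so it is at least some $\kappa>0$ there. Therefore $|\psi_u-\psi_v|\le C\varepsilon^\kappa$ on $|z|\le1$.

The expansion
$$\sigma(t)-\frac12=\sum_{j\ge0}\frac{2t}{t^2+(2j+1)^2\pi^2}$$
shows that the coefficient of $t^{2k-1}$ in $\sigma$ has modulus at least $2\pi^{-2k}\ge10^{-k}$. Write $m_k(u)=\mathbb E_uX^{2k}$. Cauchy's inequality gives
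$$|m_k(u)-m_k(v)|\le C10^k\varepsilon^\kappa\qquad(k\ge1).\tag{16}$$

**Small balls have small probability.** By orthogonality, $m_k(u)$ equals $\nu_ku_k$ plus a function of $u_1,\dots,u_{k-1}$, where
$$\nu_k=\frac12\int_{-1}^1x^{2k}P_{2k}(x)\,dx=\frac{4^k}{(4k+1)\binom{4k}{2k}}\ge20^{-k}.$$

Fix a continuous function $f$ and consider the event $\{\sup_\Lambda|f_u-f|\le\varepsilon\}$. If it is nonempty, fix an element $v$ of it. On this event, (16) confines $u_k$ to an interval of length $C200^k\varepsilon^\kappa$ determined by $u_1,\dots,u_{k-1}$. The conditional probability of that interval is at most $C800^k\varepsilon^\kappa$. Thus, for every $K$,
$$\mathbb P\Big(\sup_\Lambda|f_u-f|\le\varepsilon\Big)\le(C800^K\varepsilon^\kappa)^K .$$
Take $K=\lfloor\kappa\ln(1/\varepsilon)/(4\ln800)\rfloor$. For small $\varepsilon$ the right side is at most $\varepsilon^{\kappa K/2}\le\exp(-c_3\ln^2(1/\varepsilon))$, uniformly in $f$.

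**Counting outputs.** Given its seed, the $n$-th decoder has at most $2^{c_*\ln^2n}$ possible outputs. The probability that one of them lies within $n^{-1/4}$ of the ridge path is therefore at most
$$2^{c_*\ln^2n}\exp\Big(-\frac{c_3}{16}\ln^2n\Big)$$
for large $n$. This is summable for $c_*=c_3/32$. By the Borel–Cantelli lemma and Fubini's theorem, almost every $u$ gives a law with the stated property. ∎
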